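# A Short Proof That Cone-Like Domains of Associative Memory Networks Are Attractive

Claude

*Autonomous unpublished manuscript*

**Abstract**— *A short proof is given for Niijima's theorems on cone-like domains of single layer sigmoid networks. The output error of each unit is clipped at a fixed level. The clipped network agrees with the original one on the cone-like domain, and it contracts the whole space when Niijima's factor $\kappa$ is below one. The recognition estimates, the fixed point and the nested domains all come from this one map. Niijima's fixed point theorem is false if $\kappa<1$ is its only hypothesis. We prove it, for all weights with $\kappa<1$, when the output tolerance is below an explicit bound depending only on the dimension and the width parameter of the domain. For other tolerances we give a necessary and sufficient condition for the fixed point to exist, and a sufficient condition for it to attract the whole domain.*

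**Keywords**—Cone-like domains, Autoassociative memory networks, Domains of attraction, Clipping, Contraction mapping.

## 1. INTRODUCTION

An analysis of recall in an associative memory has two tasks. It must find a fixed point near each stored pattern, and it must describe inputs that are drawn to that point.

For binary networks, error correction was studied by McEliece et al. (1987). Krauth & Mézard (1987) and Kepler & Abbott (1988) related domains of attraction to the signed local fields of the units, which we call margins. For networks with sigmoid units, see Tiňo, Horne & Giles (2001) in discrete time and Cheng, Lin & Shih (2006) in continuous time.

The closest work is that of Niijima, who used contraction arguments first under equality storage conditions (Niijima, 1994) and then under inequality conditions (Niijima, 1996). The latter report, cited below as [N], is our subject. Its main result is that an unbounded cone-like domain around a stored pattern is mapped close to that pattern and, in the autoassociative case, contains an attracting fixed point (Theorems 1 and 2 of [N]). Its Theorems 3 and 4 give larger domains of attraction.

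The proof in [N] treats a cone by convexity and the mean value theorem, and then extends the estimates to the larger domain, handling the two kinds of output separately. It next inscribes a ball in the domain, applies a local contraction theorem, and repeats the estimates around the fixed point. Proofs for related models also bound a derivative on a neighborhood and show that the neighborhood is mapped into itself (Ramsauer et al., 2020; Belgacem, 2026; Villatoro, 2026). We know of no later proof of the theorems of [N].

In this paper, we clip the output errors first. One scalar estimate then holds on all of $R^n$, and Theorem 1 of [N] only says that the clipping is inactive on the cone-like domain. Cutting off a nonlinearity is a standard device in differential equations, and the domains and constants are Niijima's. Our contribution is the choice of a cut-off which reproduces those constants exactly. This is done in Section 2.

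When the factor $\kappa$ of [N] is below one, the clipped network is a contraction of $R^n$, so no invariant neighborhood is needed to produce its fixed point. Theorems 2, 3 and 4 follow in Section 3. They are numbered as in [N].

One correction is unavoidable. Theorem 2 of [N] assumes that the tolerance $\varepsilon$ is small enough to give $\kappa<1$, and this inequality alone does not yield a fixed point in the domain. We prove all the conclusions of that theorem when, in addition, $\varepsilon$ is below an explicit bound independent of the weights. For every $\varepsilon$ with $\kappa<1$, we determine exactly when they hold. Theorems 1, 3 and 4 need no added hypothesis. Counterexamples are given in Section 4, and concluding remarks in Section 5.

## 2. CONE-LIKE DOMAINS AND THE CLIPPED NETWORK

Consider the network $\varphi:R^n\to R^\ell$ with components

$$\varphi_i(x)=f(W_i\cdot x-\theta_i),\qquad f(u)=\frac1{1+e^{-u}}.$$

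Fix $0<\varepsilon<1/2$ and put $\alpha=\ln((1-\varepsilon)/\varepsilon)>0$. A pattern $x^\nu$ is stored with target $t\in\{0,1\}^\ell$ if $|\varphi_i(x^\nu)-t_i|\le\varepsilon$ for all $i$. We fix such a pattern.

Define signs $s_i$, margins $h_i$ and a decreasing function $g$ by

$$s_i=2t_i-1,\qquad h_i(x)=s_i(W_i\cdot x-\theta_i),\qquad g(u)=\frac1{1+e^u}.$$

For both values of $t_i$ we have $\varphi_i(x)=t_i-s_i\,g(h_i(x))$, so $g(h_i(x))$ is the output error of unit $i$. Since $g(\alpha)=\varepsilon$, the storage condition reads $h_i(x^\nu)\ge\alpha$ for all $i$.

For $0\le\rho<1$, the cone-like domain of [N] around a point $p$ is defined by the inequalities $s_iW_i\cdot(x-p)\ge-\rho|W_i\cdot p-\theta_i|$. We use only points $p$ with positive margins, for which this is

$$D_\rho(p)=\{x\mid h_i(x)\ge(1-\rho)h_i(p)\ \text{ for all } i\}. \tag{1}$$

Given $0<\delta<1$, we define the *network clipped at level $\delta$* by

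$$\psi_i(x)=t_i-s_i\min\{g(h_i(x)),\,\delta\}. \tag{2}$$

It maps $R^n$ into the cube $Q_\delta=\{y\mid 0\le s_i(t_i-y_i)\le\delta\text{ for all }i\}$, which has side $\delta$ and a corner at $t$.

**LEMMA.** Let $0<c\le1$ and $\delta=\varepsilon^c$. Then

$$|\psi_i(x)-\psi_i(\tilde x)|\le\delta\,|W_i\cdot(x-\tilde x)|\qquad\text{for all }x,\tilde x\in R^n, \tag{3}$$

and $\psi(x)=\varphi(x)$ whenever all margins of $x$ are at least $c\alpha$.

*Proof.* The continuous function $\min\{g,\delta\}$ is constant on the half-line where $g\ge\delta$. On the remaining half-line its slope satisfies $|g'|=g(1-g)\le\delta$. It is therefore $\delta$-Lipschitz, which gives (3).

Since $u\mapsto u^c$ is subadditive, $1+e^{c\alpha}\ge(1+e^\alpha)^c=1/\delta$. Hence $g(u)\le\delta$ for $u\ge c\alpha$, and there the clipping has no effect. ■

**THEOREM 1.** Let $0<\tau\le1$, let all margins of $p$ be at least $\tau\alpha$, and put $\delta=\varepsilon^{\tau(1-\rho)}$. Then $\varphi=\psi$ on $D_\rho(p)$. In particular, for $x,\tilde x\in D_\rho(p)$ and all $i$,

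$$|\varphi_i(x)-t_i|\le\delta,\qquad|\varphi_i(x)-\varphi_i(\tilde x)|\le\delta\,|W_i\cdot(x-\tilde x)|. \tag{4}$$

*Proof.* By (1), the Lemma applies with $c=\tau(1-\rho)$. ■

The case $p=x^\nu$, $\tau=1$ is Theorem 1 of [N]. Taking also $\rho=0$ gives the lemma of [N] on cones.

**COROLLARY.** If stored patterns $x^\nu$ and $x^\mu$ have different targets, then $D_\rho(x^\nu)$ and $D_\rho(x^\mu)$ are disjoint.

*Proof.* Margins are positive on (1). So if the targets differ at $i$, then $W_i\cdot x-\theta_i$ has opposite signs on the two domains. ■

## 3. AUTOASSOCIATIVE MEMORY NETWORK

Now let $\ell=n$, $t=x^\nu\in\{0,1\}^n$ and $0<\rho<1$. With the Euclidean norm, put

$$D=D_\rho(x^\nu),\qquad\delta=\varepsilon^{1-\rho},\qquad M=\max_i\|W_i\|,\qquad\kappa=\delta\Big(\sum_{i=1}^n\|W_i\|^2\Big)^{1/2}.$$

Let $\psi$ be the network clipped at this level $\delta$, and let $\varphi^q$ denote the $q$-th iterate of $\varphi$. Schwarz' inequality gives

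$$h_i(x)\ge h_i(p)-M\|x-p\|, \tag{5}$$

and therefore

$$M\|x-p\|\le\rho\min_ih_i(p)\quad\Longrightarrow\quad x\in D_\rho(p). \tag{6}$$

We quote only the contraction mapping theorem (Banach, 1922): a map of $R^n$ into itself with Lipschitz constant below one has exactly one fixed point, and all its orbits converge to that point.

**THEOREM 2.** We have $\|\varphi(x)-\varphi(\tilde x)\|\le\kappa\|x-\tilde x\|$ for $x,\tilde x\in D$. If $\kappa<1$, then $\psi$ has a unique fixed point $x^*$,

$$\|x^*-x^\nu\|\le\frac{\sqrt n\,\varepsilon}{1-\kappa}, \tag{7}$$

and the following statements hold.

(a) The equation $x=\varphi(x)$ has a solution in $D$ if and only if $x^*\in D$. In that case $x^*$ is its only solution in $D$.

(b) If $\sqrt n\,M\varepsilon/(1-\kappa)\le\rho\alpha$, then $x^*\in D$.

(c) If $\sqrt n\,M\delta\le\rho\alpha$, then $x^*\in D$, $\varphi(D)\subset D$, and $\varphi^q(x)\to x^*$ for every $x\in D$.

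*Proof.* Squaring (3), applying Schwarz' inequality and summing over $i$ shows that $\psi$ is $\kappa$-Lipschitz on $R^n$. By Theorem 1, $\varphi=\psi$ on $D$. This gives the first assertion and, for $\kappa<1$, the point $x^*$ and (a). Moreover,

$$\|x^*-x^\nu\|\le\|\psi(x^*)-\psi(x^\nu)\|+\|\varphi(x^\nu)-x^\nu\|\le\kappa\|x^*-x^\nu\|+\sqrt n\,\varepsilon .$$

This is (7), and (b) follows from (6).

In case (c), (6) gives $Q_\delta\subset D$, so all values of $\psi$ lie in $D$. Thus $x^*\in D$, and each orbit of $\psi$ starting in $D$ stays in $D$ and is an orbit of $\varphi$. ■

Since $M\delta\le\kappa<1$, the hypothesis of (c) is automatic when $\rho\alpha\ge\sqrt n$, that is, when

$$\varepsilon\le\frac1{1+\exp(\sqrt n/\rho)}. \tag{8}$$

For such $\varepsilon$, Theorem 2 of [N] therefore holds as printed, for every network with $\kappa<1$, and the whole of $D$ is attracted to $x^*$. For any $\varepsilon$, part (a) shows that a fixed point of $\varphi$ in $D$, if there is one, equals $x^*$ and obeys (7). So $x^*$ is the point written $x^{\nu,*}$ in [N].

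We now move the center of the domain to $x^*$. Put $\eta=\varepsilon^{(1-\rho)/2}$, so that $\delta\le\eta$.

**THEOREM 3.** Suppose that $\kappa<1$ and $\sqrt n\,M\varepsilon/(1-\kappa)\le\alpha/2$. Then the estimates (4) hold on $D_\rho(x^*)$ with $\eta$ in place of $\delta$.

*Proof.* By (5) and (7), all margins of $x^*$ are at least $\alpha/2$. Apply Theorem 1 with $p=x^*$ and $\tau=1/2$. ■

The extended domains are $D^q=\{x\mid\varphi^q(x)\in D_\rho(x^*)\}$ for $q\ge0$.

**THEOREM 4.** Suppose that $\kappa<1$ and

$$\sqrt n\,M\eta\le\rho\alpha/2. \tag{9}$$

Then $\varphi(x^*)=x^*$ and $D^0\subset D^1\subset D^2\subset\cdots$. The union of these sets consists exactly of the points whose orbits under $\varphi$ converge to $x^*$.

*Proof.* The cube $Q_\eta$ has diameter $\sqrt n\,\eta$, and it contains $x^\nu$ and $x^*\in Q_\delta$. By (5) and (9), all margins of $x^*$ are at least $\alpha/2$. Theorem 1 with $\tau=1/2$, followed by (6) with $p=x^*$ and with $p=x^\nu$, gives

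$$\varphi(D^0)\subset Q_\eta\subset D^0\cap D .$$

Hence $D^q\subset D^{q+1}$, and every orbit starting in some $D^q$ enters $D$. Since (9) implies the hypothesis of Theorem 2(c), $x^*$ is a fixed point of $\varphi$ and these orbits converge to it.

Conversely, $x^*$ is an interior point of $D^0$ by (1), so every orbit converging to it enters $D^0$. ■

Theorem 4 of [N] assumes (9) with $\varepsilon+\eta$ in place of $\eta$, together with the hypotheses of Theorem 3, and is thus included. If two different stored patterns both satisfy Theorem 4, their fixed points differ by the Corollary. Their extended domains are then disjoint.

## 4. EXAMPLES

The proof of Theorem 2 in [N] omits the divisor $\|W_i\|$ in the distance from $x^\nu$ to a face of $D$. It also does not check that the inscribed ball is large enough for the local contraction theorem. Repairing these two steps leads to the hypothesis of Theorem 2(b). We show that such a hypothesis is needed.

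In Examples 1 and 2 we take $x^\nu=0$, all $\theta_i=\alpha$, and

$$W_1=w\,(1,\dots,1),\qquad W_i=(v,0,\dots,0)\quad(i\ge2),$$

with $w>0$ and $v\ge0$. Then $\varphi_i(0)=\varepsilon$, so the pattern is stored, and $D=\{x\mid W_i\cdot x\le\rho\alpha\text{ for all }i\}$.

**Example 1 (no fixed point in $D$).** Prescribe $\varepsilon$, $\rho$ and $0<\kappa<1$, and take $v=0$ and $w=\kappa/(\delta\sqrt n)$. A fixed point $x$ of $\varphi$ has positive coordinates, so $x_i\ge f(-\alpha)=\varepsilon$ for all $i$. Consequently

$$W_1\cdot x\ge nw\varepsilon=\sqrt n\,M\varepsilon=\kappa\sqrt n\,\varepsilon^\rho .$$

For large $n$ this exceeds $\rho\alpha$, and $D$ contains no fixed point. The same happens for $n=1$ when $\rho$ is small. Thus $\kappa<1$ is not sufficient, and a bound such as (8) must depend on both $n$ and $\rho$. The example also shows that the hypothesis of Theorem 2(b) is sharp up to the factor $1-\kappa$.

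**Example 2 (a fixed point that does not attract $D$).** Fix $\rho$, and take $n=\lceil25\alpha^2\rceil$ and $w=1/(2\delta\sqrt n)$. Choose $v>0$ so small that $\kappa\le3/4$ and $M=\|W_1\|$. For small $\varepsilon$ we have $n\ge5$, $w\ge2\alpha$, $\delta<1/2$ and

$$\sqrt n\,M\varepsilon/(1-\kappa)\le2\sqrt n\,\varepsilon^\rho\le\rho\alpha .$$

By Theorem 2(b), $x^*$ is a fixed point of $\varphi$ in $D$.

Take $x$ with $x_1=\rho\alpha/v$ and coordinate sum zero, so that $x\in D$. For $i\ge2$ we have $\varphi_i(x)=g((1-\rho)\alpha)\ge\delta/2$, because $1+e^{(1-\rho)\alpha}\le2(1+e^\alpha)^{1-\rho}$. Therefore

$$W_1\cdot\varphi(x)\ge\frac{n-1}{4\sqrt n}\ge\frac{\sqrt n}5\ge\alpha,$$

and the first coordinate of $\varphi^2(x)$ is at least $1/2$. All later iterates retain this property, since their coordinates are positive and $w/2\ge\alpha$. As $x_1^*\le\delta<1/2$, the orbit does not converge to $x^*$. The attraction of all of $D$, asserted after Theorem 2 in [N], thus does not follow from the existence of the fixed point. This is why (c) has its own hypothesis.

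**Example 3 (the alphabet network).** The simulation in [N] has $n=100$, $\varepsilon=e^{-9}$, $\rho=0.4$, $M=2.173$ and $(\sum_i\|W_i\|^2)^{1/2}=16.183$. These data give $\kappa\approx0.073$; the value printed there, $0.658$, is also below one. The two sides of (9) are about $1.46$ and $1.80$. Hence Theorems 2(c) and 4 apply to every letter that meets the storage condition, although (8) does not hold.

## 5. CONCLUDING REMARKS

We derived the four theorems of [N], with the necessary correction to the second, from a single clipped network. Two facts about the sigmoid were enough: $|g'|\le g$, and $g(c\alpha)\le g(\alpha)^c$ for $0<c\le1$. The first is also used in [N], and the second is equivalent to its inequality (19). Clipping makes the resulting estimate global. This removes the preliminary analysis of cones, the convexity argument and the local form of the contraction theorem, and it lets one lemma serve both centers $x^\nu$ and $x^*$.

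Our results apply to any weights satisfying the stated inequalities. We have not examined whether the learning algorithm of [N] always produces such weights.

## REFERENCES

Banach, S. (1922). Sur les opérations dans les ensembles abstraits et leur application aux équations intégrales. *Fundamenta Mathematicae*, **3**, 133-181.

Belgacem, I. (2026). Logistic gene regulatory networks: A modelling framework beyond Hill functions. arXiv:2606.11028.

Cheng, C. Y., Lin, K. H. & Shih, C. W. (2006). Multistability in recurrent neural networks. *SIAM Journal on Applied Mathematics*, **66**, 1301-1320.

Kepler, T. B. & Abbott, L. F. (1988). Domains of attraction in neural networks. *Journal de Physique*, **49**, 1657-1662.

Krauth, W. & Mézard, M. (1987). Learning algorithms with optimal stability in neural networks. *Journal of Physics A*, **20**, L745-L752.

McEliece, R. J., Posner, E. C., Rodemich, E. R. & Venkatesh, S. S. (1987). The capacity of the Hopfield associative memory. *IEEE Trans. Inform. Theory*, **33**, 461-482.

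Niijima, K. (1994). Domains of attraction in autoassociative memory networks. *New Generation Computing*, **12**, 395-407.

Niijima, K. (1996). Learning of associative memory networks based upon cone-like domains of attraction. *DOI Technical Report*, **126**, Department of Informatics, Kyushu University. Cited as [N].

Ramsauer, H., et al. (2020). Hopfield networks is all you need. arXiv:2008.02217.

Tiňo, P., Horne, B. G. & Giles, C. L. (2001). Attractive periodic sets in discrete-time recurrent networks (with emphasis on fixed-point stability and bifurcations in two-neuron networks). *Neural Computation*, **13**, 1379-1414.

Villatoro, F. R. (2026). Basin-preserving discretizations of modern Hopfield retrieval dynamics: Energy cells, dissipation, and the attention limit. arXiv:2608.21304.
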